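# Non-convex cosparse optimization with the best analysis operator: nearly sharp sampling rates for random and spike–Walsh dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a signal is sparse in a redundant dictionary, the cosparse analysis model leaves open which analysis operator to use. This paper studies how many Gaussian measurements global $\ell_p$ cosparse optimization $(0<p\le1)$ needs to recover all $s$-sparse signals exactly, with the best operator chosen independently of the measurements. For fixed $p$ and a random Parseval dictionary with $d+k\le 2d$ atoms in $R^d$, this number is, with high probability and up to logarithmic factors,
$$s+d\,\min\{1,\,sk/d\}^{(2-p)/p}.$$
For the union of spikes and Walsh functions, the same law holds with $\sqrt d$ in place of $k$. The lower bounds cover operators of any size and conditioning. The upper bounds come from tight frames of polynomial size and include an error estimate under noise. Consequently, for every $p<1$ there are signal classes that $\ell_p$ analysis recovers from $O(\log d)$ measurements, while each larger exponent in $(p,1]$ needs a power of $d$, whatever the operator.

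## 1. Introduction

### 1.1. Sparse synthesis model

In compressed sensing, a signal $x\in R^d$ is estimated from data $y\in R^m$ with $\|y-Ax\|_2\le\sigma$. Throughout, $A$ has independent $N(0,1/m)$ entries. A *dictionary* is a matrix $D=[\varphi_1,\dots,\varphi_N]\in R^{d\times N}$ with $DD^T=I$ and $d\ge2$, and its *excess* is $k=N-d$. For $1\le s\le d$, the synthesis model is
$$\Sigma_s=\{D\xi:\ \|\xi\|_0\le s\}.$$
If a multiple of $D$ has a small restricted isometry constant of order $2s$, then $\ell_1$ minimization over $\xi$ recovers $\Sigma_s$ from $O(s\log N)$ measurements [1].

We follow two standard examples.

- A *random dictionary* consists of the first $d$ rows of a Haar orthogonal $N\times N$ matrix.
- The *spike–Walsh dictionary* is $[I,H]/\sqrt2$, where $d$ is a power of $4$ and $H$ is the orthogonal Walsh–Hadamard matrix.

### 1.2. Cosparse analysis model

The analysis model of Nam et al. [2] asks instead that $\Omega x$ have many zeros, for an operator $\Omega\in R^{n\times d}$. Elad, Milanfar and Rubinstein [3] showed that the two models differ in the redundant case.

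Candès et al. [4] proved an error estimate for $\ell_1$ analysis with tight frames. They also observed that the choice $\Omega=D^T$ is unsuitable for a union of two bases. Genzel, Kutyniok and März [5] gave refined sampling rates for a given operator. Giryes, Plan and Vershynin [6] proved lower bounds for two particular cosparse models. These results do not say what a different operator, for instance a learned one, could achieve on the same signals.

### 1.3. Non-convex methods for cosparse optimization

For $0<p\le1$, consider
$$\min_z\ \|\Omega z\|_p^p\qquad\text{s.t.}\quad \|Az-y\|_2\le\sigma. \tag{1}$$
Chartrand and Staneva [7], and Lin and Li [8] for frames, showed that a small $p$ reduces the logarithmic factor in a sufficient number of measurements. The bound in [8] also depends less on the condition number as $p$ decreases.

Liu and Zhang [9] argue that $p<1$ gives smaller errors than $p=1$, by comparing upper bounds for one fixed tight frame. Their comparison raises a more basic question. Is non-convexity itself responsible for a gain, or could a convex program with a better operator do as well? To decide this, the operator must be optimized on both sides.

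**Definition 1.1.** Let $m_p(D,s)$ be the least $m$ for which some matrix $\Omega$ has the following property. With probability at least $1/2$ over $A$, every $x\in\Sigma_s$ is the unique solution of (1) with $y=Ax$ and $\sigma=0$. The matrix $\Omega$ may have any number of rows and may depend on $D,s,p,m$, but not on $A$.

Clearly $s\le m_p(D,s)\le d$. We write
$$\Phi_p(t)=d\,\min\{1,t\}^{(2-p)/p}.$$

In this paper, we first prove a lower bound on $m_p$ for every dictionary (Theorem 3.7). Second, we construct a tight frame, with an error estimate for (1), for every dictionary that admits a *local test* (Theorem 3.8). Finally, we show that for fixed $p$ the two bounds agree up to logarithmic factors in both examples (Theorem 3.9). The answer is $s+\Phi_p(sk/N)$ for random dictionaries with $1\le k\le d$, and $s+\Phi_p(s/\sqrt d)$ for the spike–Walsh dictionary. Thus lowering $p$ can reduce the number of measurements exponentially, and no choice of operator makes up the difference (Corollary 3.10).

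The closest earlier lower bounds we know are those of Kelner, Koehler, Meka and Rohatgi [10, 11]. They hold against large classes of preconditioners for the Lasso, and concern $p=1$ with specially constructed ill-conditioned Gaussian designs. A sparse signal plus a much smaller random sparse perturbation, which we use in Lemma 3.1, also appears in [11]. Our upper bounds borrow the idea of local testing from coding theory [12], and the final step of the error estimate is the block argument of [4]. We do not use the error estimate of [9].

### 1.4. Organization of the paper

Section 2 contains two definitions and the known facts that we need. Section 3 proves six lemmas and then the main results. Section 4 evaluates the resulting exponents, and Section 5 concludes.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants unless stated otherwise. The *spread* of a dictionary is
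$$q(D)=\min_{\omega\ne0}\frac{\|D^T\omega\|_1^2}{\|\omega\|_2^2}\ \ge1 .$$

**Definition 2.1.** Let $1/N\le\beta\le1$ and $K\ge1$. A *local test* for $D$, with density $\beta$ and constant $K$, is a random vector $\omega\in R^d$ with the following properties.

(T1) $\|\omega\|_2\le N$; $\mathbb E\langle\omega,h\rangle^2\le\|h\|_2^2$ for all $h$; and $\mathbb P(\langle\omega,\varphi_j\rangle\ne0)\le\beta$ for all $j$.

(T2) For every $0<p\le1$, every $h\in R^d$ can be written as $h=Du+w$ with
$$\beta^{1-p/2}\|u\|_p^p+\|w\|_2^p\le Kf(h),\qquad\text{where } f(h)=\mathbb E|\langle\omega,h\rangle|^p .$$

So a test rarely detects a given atom, and any vector that it barely detects is close to a compressible combination of atoms. Condition (T2) has the form of a lower Rosenthal inequality [13].

An *$\alpha$-random set* contains each of $1,\dots,N$ independently with probability $\alpha$.

**Lemma 2.2.** The following facts are known.

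(a) ([4, 14]) If $Ct\log N\le m\le d$, then with probability at least $1-3e^{-cm}$ we have $\|A\|\le3\sqrt{d/m}$ and $\frac12\|x\|_2\le\|Ax\|_2\le2\|x\|_2$ for all $x\in\Sigma_t$.

(b) ([14, 15, 16]) With probability at least $1-1/N$, a random dictionary of excess $k\ge1$ satisfies
$$q(D)\ge \frac{ck}{\log N},\qquad \max_j\,(1-\|\varphi_j\|_2^2)\le \frac{C(k+\log N)}N .$$
The first bound is the Kashin–Garnaev–Gluskin theorem, and is trivial for $k\le C\log N$. The second is the tail bound for a random projection, with a union bound.

(c) (Matrix Chernoff inequality [17]) Let $g_1,\dots,g_N\in R^k$ satisfy $\sum_jg_jg_j^T=I$ and $\|g_j\|_2^2\le\mu$. With probability at least $1-2ke^{-\alpha/(8\mu)}$, an $\alpha$-random set $T$ satisfies
$$\tfrac\alpha2I\preceq\sum_{j\in T}g_jg_j^T\preceq2\alpha I. \tag{2}$$

(d) (Paley–Zygmund inequality) $\mathbb P(Z^2\ge\frac14\mathbb EZ^2)\ge\frac9{16}(\mathbb EZ^2)^2/\mathbb EZ^4$.

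(e) ([7]) Split $u$ into blocks $u_0,u_1,\dots$ of $t$ entries, in order of decreasing magnitude. Then $\sum_{l\ge1}\|u_l\|_2\le t^{1/2-1/p}\|u\|_p$ for $0<p\le1$.

## 3. Related lemmas and main results

The first three lemmas concern the lower bound. We test an arbitrary operator on signals with two very different scales.

Put $s_1=\lfloor s/2\rfloor$ and $s_2=\lceil s/2\rceil$. Let $j_1,\dots,j_s$ be independent and uniform in $\{1,\dots,N\}$. For $v\in R^N$, set
$$Y(v)=\frac N{s_1}\sum_{i\le s_1}v_{j_i}^2,\qquad Y'(v)=\frac N{s_2}\sum_{i>s_1}v_{j_i}^2,$$
with $Y=0$ if $s=1$. These two variables are independent, and $\mathbb EY'(v)=\|v\|_2^2$. We also use the symbols
$$\tau=2^{-7}N^{-4},\qquad \delta=\min\Big\{\frac{2m}d,\ 1-\frac1{32d}\Big\},\qquad L=\min\{s,\log(N/p)\}.$$

**Lemma 3.1.** Let $m=m_p(D,s)<d$. Then there is a unit vector $v$ in the range of $D^T$ such that $Y=Y(v)$ and $Y'=Y'(v)$ satisfy
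$$\mathbb E(Y+\tau Y')^{p/2}\le\mathbb E(Y+\tau\delta)^{p/2}. \tag{3}$$

*Proof.* Let $\Omega$, with rows $\omega_l$, be as in Definition 1.1, and let $\mathcal E$ be the event of recovery. Since $m<d$, we have $\Omega\neq0$. Let $P$ be the orthogonal projection onto the row space of $A$. We claim that for every unit vector $\omega$,
$$\mathbb E\big[\|P\omega\|_2^2\,\big|\,\mathcal E\big]\le\delta. \tag{4}$$

The bound $2m/d$ follows from $\mathbb EP=(m/d)I$ and $\mathbb P(\mathcal E)\ge1/2$. For the other bound, let $z$ be a uniformly random unit vector in $\ker A$. Then $1-\|P\omega\|_2^2\ge\langle z,\omega\rangle^2$. Since $z$ is uniform on the sphere, $\mathbb P(|\langle z,\omega\rangle|\le\varepsilon)\le\varepsilon\sqrt d$. Hence, given $\mathcal E$, we have $\langle z,\omega\rangle^2>1/(16d)$ with probability at least $1/2$. This proves (4).

Take independent standard normal variables $g_i$. They and the indices $j_i$ are independent of $A$. Put
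$$x_1=\sqrt{N/s_1}\sum_{i\le s_1}g_i\varphi_{j_i},\qquad x_2=\sqrt{N/s_2}\sum_{i>s_1}g_i\varphi_{j_i},$$
with $x_1=0$ if $s=1$. The signal $x_1+\sqrt\tau x_2$ lies in $\Sigma_s$ and has the same measurements as $x_1+\sqrt\tau Px_2$. On $\mathcal E$, therefore,
$$\|\Omega(x_1+\sqrt\tau x_2)\|_p^p\le\|\Omega(x_1+\sqrt\tau Px_2)\|_p^p .$$
Averaging over the $g_i$ and cancelling $\mathbb E|g_1|^p$ gives
$$\sum_l\big(Y(D^T\omega_l)+\tau Y'(D^T\omega_l)\big)^{p/2}\le\sum_l\big(Y(D^T\omega_l)+\tau Y'(D^TP\omega_l)\big)^{p/2}.$$

Now average over the indices, and over $A$ given $\mathcal E$. By Jensen's inequality and (4), we may replace $Y'(D^TP\omega_l)$ on the right by $\delta\|\omega_l\|_2^2$. Some nonzero row satisfies the resulting inequality on its own. Take $v=D^T\omega_l/\|\omega_l\|_2$ for that row. ∎

**Lemma 3.2.** Let $v$ be as in Lemma 3.1, and let $J=\{j:|v_j|\ge1/(2N)\}$. Then $1+s_1|J|/N\le23L$.

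*Proof.* Let $F(y)=y^{p/2}$. For $y>0$ and $z\ge0$, Taylor's formula gives
$$F(y)+F'(y)\Big(z-\frac{z^2}{2y}\Big)\le F(y+z)\le F(y)+F'(y)z .$$

Let $B$ be the event that one of $j_1,\dots,j_{s_1}$ lies in $J$. On $B$ we have $1/(4N^2)\le Y\le N$, so $F'(Y)\ge p/(2N)$. Also $\mathbb EY'=1$ and $\mathbb EY'^2\le N$. Writing $\mathbb E'$ for the expectation over $Y'$, we obtain on $B$
$$\mathbb E'F(Y+\tau Y')-F(Y+\tau\delta)\ge F'(Y)\,\tau\,(1-\delta-2\tau N^3)\ge2^{-14}pN^{-6}.$$

Outside $B$, the left side is at least $-(\tau\delta)^{p/2}\ge-1$. So (3) forces $\mathbb P(B^c)\ge2^{-15}pN^{-6}$. Since $\mathbb P(B^c)\le e^{-s_1|J|/N}$, we get $s_1|J|/N\le21\log(N/p)$. Thus $1+s_1|J|/N\le23\log(N/p)$. Finally, $1+s_1|J|/N\le1+s_1\le s$. ∎

**Lemma 3.3.** Let $m=m_p(D,s)<d$. Then
$$\delta\ge\Big(\frac{s\,q(D)}{184\,NL}\Big)^{(2-p)/p}.$$

*Proof.* Take $v$ and $J$ as above. The reverse Minkowski inequality for the exponent $p/2$ gives
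$$\mathbb E'(Y+\tau Y')^{p/2}\ge\big(Y+\tau(\mathbb EY'^{p/2})^{2/p}\big)^{p/2}.$$
Comparing with (3), we find $\delta^{p/2}\ge\mathbb EY'^{p/2}$.

Let $W$ be the number of $i>s_1$ with $j_i\in J$. If $W\ge1$, the power mean inequality gives
$$Y'^{p/2}\ge(N/s_2)^{p/2}\,W^{p/2-1}\sum_{i>s_1,\ j_i\in J}|v_{j_i}|^p .$$
Given the value $j_i\in J$ of one index, $W$ has mean $1+(s_2-1)|J|/N\le23L$. Applying Jensen's inequality to each term,
$$\mathbb EY'^{p/2}\ge\Big(\frac{s_2}{23NL}\Big)^{1-p/2}\|v_J\|_p^p .$$

Next, $\|v_J\|_1\ge\|v\|_1-\frac12\ge\frac12\sqrt{q(D)}$. Hölder's inequality $\|v_J\|_1^{2-p}\le\|v_J\|_p^p\,\|v_J\|_2^{2-2p}$ then gives $\|v_J\|_p^p\ge(q(D)/4)^{1-p/2}$. Since $s_2\ge s/2$, the lemma follows. ∎

We turn to the upper bound. The next lemma converts a local test into a tight frame.

**Lemma 3.4.** Let $D$ have a local test of density $\beta$, and let $0<p\le1$. Then there is a matrix $\Omega$, with $\Omega^T\Omega=I$ and at most $CN^6/p$ rows, with the following property for every $s$. If $x=D\xi$, $|S|\le s$ and $\|\Omega(x+h)\|_p\le\|\Omega x\|_p$, then
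$$f(h)\le10\,(s\beta)^{1-p/2}\max\{\|h\|_2,\eta\}^p,\qquad\text{where }\ \eta=\frac{\|\xi_{S^c}\|_p}{s^{1/p-1/2}} .$$

*Proof.* Let $f_S(h)$ be the expectation of $|\langle\omega,h\rangle|^p$ restricted to the event that $\langle\omega,\varphi_j\rangle\ne0$ for some $j\in S$. Hölder's inequality and (T1) give
$$f_S(h)\le(|S|\beta)^{1-p/2}\|h\|_2^p,\qquad f(\varphi_j)\le\beta^{1-p/2}. \tag{5}$$

Draw $n=\lceil CN^6/p\rceil$ independent copies $\omega_l$ of the test. Let $\hat f$ and $\hat f_S$ be the corresponding empirical averages. With positive probability, for all $h$ and all $S\subset\{1,\dots,N\}$,
$$|\hat f(h)-f(h)|\le\|h\|_2^p/N,\qquad|\hat f_S(h)-f_S(h)|\le\|h\|_2^p/N. \tag{6}$$
To see this, take a $(4N^2)^{-1/p}$-net of the unit sphere, of size at most $\exp(Cd\log N/p)$. Moving to the nearest net point changes each summand by at most $1/(4N)$. The summands lie in $[0,N]$, so by Hoeffding's inequality a deviation of $1/(2N)$ has probability at most $2\exp(-n/(2N^4))$. A union bound over the net and the sets $S$ gives (6). Fix such a sample.

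Let $\Omega_0$ have rows $\omega_l/(N\sqrt n)$, so that $\Omega_0^T\Omega_0\preceq I$. Form $\Omega$ by appending the $d$ rows of $(I-\Omega_0^T\Omega_0)^{1/2}$. Then $\Omega^T\Omega=I$.

We have $\|\Omega_0z\|_p^p=n^{1-p/2}N^{-p}\hat f(z)$. The contribution of the appended rows changes by at most $d\|h\|_2^p$ between $x$ and $x+h$. Hence
$$\hat f(x+h)-\hat f(x)\le N^2n^{-1/2}\|h\|_2^p\le\|h\|_2^p/N .$$

Apply the triangle inequality for $|\cdot|^p$ to each row. The rows not counted in $\hat f_S$ vanish on $D\xi_S$, so
$$\hat f(x+h)-\hat f(x)\ge\hat f(h)-2\hat f_S(h)-2\sum_{j\notin S}|\xi_j|^p\hat f(\varphi_j).$$
Combining the last two inequalities with (5), (6) and $1/N\le\beta^{1-p/2}$, we obtain
$$f(h)\le6(s\beta)^{1-p/2}\|h\|_2^p+4(s\beta)^{1-p/2}\eta^p. \qquad ∎$$

It remains to find local tests. The first construction needs only a bound on the norms of the atoms.

**Lemma 3.5.** Let $D$ have excess $k\ge1$, and let $1-\|\varphi_j\|_2^2\le\mu$ for all $j$. If $\beta=32\mu\log(2k)\le1$, then $D$ has a local test with density $\beta$ and an absolute constant $K$.

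*Proof.* Let the rows of $G=[g_1,\dots,g_N]\in R^{k\times N}$ be an orthonormal basis of $\ker D$. Then $\|g_j\|_2^2\le\mu$. In particular $\mu\ge k/N$, so $\beta\ge1/N$.

Put $\alpha=\beta/2$. Let $T_1,T_2$ be independent $\alpha$-random sets, and let $T=T_1\cup T_2$. Call a set *good* if it satisfies (2). By Lemma 2.2(c), each $T_i$ is good with probability at least $1/2$.

Let $(b_l)$ be an orthonormal basis of the space of vectors in $\ker G$ that are supported on $T$. With independent random signs $\varepsilon_l$, put
$$v=\beta^{-1/2}\sum_l\varepsilon_lb_l,\qquad\omega=Dv .$$
Then $\langle\omega,\varphi_j\rangle=v_j$, which vanishes for $j\notin T$, and $\|\omega\|_2\le\sqrt{N/\beta}\le N$.

Fix $h$ and put $a=D^Th$. Given $T$, the variable $\langle\omega,h\rangle=\langle v,a\rangle$ is a Rademacher sum of variance $r^2/\beta$, where
$$r=\min_{z\in R^k}\|(a-G^Tz)_T\|_2\le\|a_T\|_2 .$$
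This proves (T1). By Lemma 2.2(d), $\mathbb Er^p\le C\beta^{p/2}f(h)$. We may therefore fix a good $T_1$ such that
$$\mathbb E_{T_2}r^p\le C\beta^{p/2}f(h). \tag{7}$$

Let $\zeta=a-G^Tz_1$, where $z_1$ minimizes $\|(a-G^Tz)_{T_1}\|_2$. The vector $\zeta$ does not depend on $T_2$, and $D\zeta=h$. For a given $T_2$, write $r=\|(\zeta-G^Tz)_T\|_2$ with a minimizing $z$. Since $\zeta_{T_1}$ is orthogonal to $(G^Tz)_{T_1}$,
$$r^2\ge\|(G^Tz)_{T_1}\|_2^2\ge\tfrac\alpha2\|z\|_2^2 .$$
The triangle inequality and $\alpha\ge2\mu$ now give
$$\max_{j\in T_2}|\zeta_j|\le2r,\qquad\text{and}\qquad\|\zeta_{T_2}\|_2\le3r\ \text{ if $T_2$ is good}. \tag{8}$$

Let $u$ keep the $\lfloor1/\alpha\rfloor$ largest entries of $\zeta$. Put $\zeta'=\zeta-u$ and $w=D\zeta'$. For $i\le1/\alpha$, the $i$th largest entry is the first one selected by $T_2$ with probability $\alpha(1-\alpha)^{i-1}\ge\alpha/e$. By (8),
$$\alpha\|u\|_p^p\le2e\,\mathbb E_{T_2}r^p .$$

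To bound $\zeta'$, let $\lambda=\|\zeta'\|_\infty$, and note that $\lambda^p\le2\alpha\|u\|_p^p$.

- If $\alpha\|\zeta'\|_2^2\le16\lambda^2$, then $(\sqrt\alpha\|\zeta'\|_2)^p\le8\alpha\|u\|_p^p$.
- Otherwise, Chebyshev's inequality gives $\|\zeta'_{T_2}\|_2^2\ge\frac\alpha2\|\zeta'\|_2^2$ with probability at least $3/4$. With probability at least $1/4$ the set $T_2$ is also good, and then (8) gives $3r\ge\sqrt{\alpha/2}\,\|\zeta'\|_2$.

In both cases $(\sqrt\alpha\|\zeta'\|_2)^p\le C\,\mathbb E_{T_2}r^p$. Since $\|w\|_2\le\|\zeta'\|_2$, condition (T2) follows from (7). ∎

The second construction uses Dirac combs, the extremals of the uncertainty principle of Donoho and Stark [18], on a random subgroup.

**Lemma 3.6.** For $d\ge4^9$, the spike–Walsh dictionary has a local test with density $\beta=d^{-1/2}$ and an absolute constant $K$.

*Proof.* Index the coordinates by $\mathbb F_2^{2\nu}$, where $d=4^\nu$. Choose a $\nu$-dimensional subspace $U$ and points $a,b$, independently and uniformly. Put
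$$\omega(z)=d^{1/4}(-1)^{b\cdot z}\,\mathbf 1_{a+U}(z).$$
Up to a global sign, $H\omega$ has the same form with $(U^\perp,b,a)$ in place of $(U,a,b)$. So spikes and Walsh functions play symmetric roles.

Let $\psi_j=\sqrt2\varphi_j$ be the unit atoms, and let $X_j=\langle\omega,\psi_j\rangle\in\{0,\pm d^{1/4}\}$. Then $\mathbb P(X_j\ne0)=\beta$, $\|\omega\|_2=\sqrt d$ and $\mathbb E\omega\omega^T=I$. This gives (T1).

Given that one point lies in $a+U$, any other point does so with probability $(\sqrt d-1)/(d-1)\le\beta$. Averaging also over $b$, and using the symmetry, we get
$$\mathbb P(X_l\ne0\mid X_j\ne0)\le\beta\quad(l\ne j),\qquad\mathbb E[\langle\omega,w\rangle^2\mid X_j\ne0]\le\|w\|_2^2\quad(w\perp\psi_j). \tag{9}$$

We also have, for every $w$,
$$\mathbb E\langle\omega,w\rangle^4\le3\|w\|_2^4+\sqrt d\,\big(\|w\|_4^4+\|Hw\|_4^4\big). \tag{10}$$
Indeed, averaging over $b$ leaves $d\sum w(z_1)\cdots w(z_4)$, summed over the quadruples in $a+U$ with zero sum. Such a quadruple is constant, or consists of two distinct pairs, or has four distinct points. The probability that it lies in $a+U$ depends only on this type, and is at most $d^{-1/2}$, $d^{-1}$ and $d^{-3/2}$, respectively. The first two types contribute nonnegative products. The sum of the products over all zero-sum quadruples is $d\|Hw\|_4^4$. This gives (10).

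Let $t=\lfloor\sqrt d/500\rfloor$, so that $1/1000\le t\beta\le1/500$. Write $h=\sum_{j\in J}u_j\psi_j+w$, where $|J|=t$ and $\|w\|_2$ is as small as possible. Then $w\perp\psi_j$ for $j\in J$. We claim that
$$\|w\|_2^p\le2000f(h). \tag{11}$$

Assume $w\neq0$. Let $\lambda=\max_l|\langle w,\psi_l\rangle|$, attained at some $l\notin J$. Replacing a term $u_j\psi_j$ by $\langle w,\psi_l\rangle\psi_l$ cannot decrease the residual. As $|\langle\psi_j,\psi_l\rangle|\le1/2$, this means $u_j^2+|u_j|\lambda\ge\lambda^2$. Hence $|u_j|\ge\lambda/2$ for all $j\in J$.

Suppose first that $d^{1/4}\lambda\le8\|w\|_2$. Then (10) is at most $131\|w\|_2^4$. By Lemma 2.2(d), $|\langle\omega,w\rangle|\ge\|w\|_2/2$ with probability at least $1/250$. All $X_j$ with $j\in J$ vanish except on an event of probability at most $1/500$. So $f(h)\ge\|w\|_2^p/1000$.

Suppose next that $d^{1/4}\lambda>8\|w\|_2$. For $j\in J$, let $E_j$ be the event that $X_j$ is the only nonzero variable indexed by $J$. These events are disjoint. By (9) and Markov's inequality,
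$$\mathbb P\big(E_j\cap\{|\langle\omega,w\rangle|\le2\|w\|_2\}\big)\ge\beta\big(1-\tfrac1{500}-\tfrac14\big)\ge\tfrac\beta2 .$$
On this event $|\langle\omega,h\rangle|\ge2\|w\|_2$. So $f(h)\ge(t\beta/2)\|w\|_2^p$, and (11) is proved.

Finally, (9) always gives $\mathbb P(E_j)\ge\beta/2$. Therefore
$$\tfrac12\beta^{1-p/2}\|u\|_p^p\le f(h-w)\le f(h)+\|w\|_2^p\le2001f(h).$$
Since $h=D(\sqrt2u)+w$, condition (T2) follows. ∎

We can now state the main results. Recall that $L=\min\{s,\log(N/p)\}$.

**Theorem 3.7.** For every dictionary $D$ with $DD^T=I$, every $1\le s\le d$ and every $0<p\le1$,
$$m_p(D,s)\ge\Phi_p\Big(\frac{s\,q(D)}{400\,NL}\Big).$$
In particular, if $s\,q(D)\ge400NL$, then $m_p(D,s)=d$: no analysis operator saves even one measurement.

*Proof.* There is nothing to prove if $m_p(D,s)=d$. Otherwise apply Lemma 3.3, using $m\ge d\delta/2$ and $(2-p)/p\ge1$. ∎

**Theorem 3.8.** Let $D$ have a local test with density $\beta$ and constant $K$. Let $0<p\le1$, and let $\Omega$ be the tight frame of Lemma 3.4. There is a constant $C_K$, depending only on $K$, such that if
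$$C_K\,s\log N+\Phi_p(C_K\,s\beta)\le m\le d, \tag{12}$$
then the following holds with probability at least $1-3e^{-cm}$. For every $x=D\xi$, every $S$ with $|S|\le s$ and every $y$ with $\|y-Ax\|_2\le\sigma$, each solution $\hat x$ of (1) satisfies
$$\|\hat x-x\|_2\le8\sigma+\frac{\|\xi_{S^c}\|_p}{s^{1/p-1/2}} . \tag{13}$$
The same bound holds for every feasible $\hat x$ with $\|\Omega\hat x\|_p\le\|\Omega x\|_p$.

*Proof.* Put $h=\hat x-x$, $\gamma=1/p-1/2$, $K_1=100K^2$ and $M=\max\{\|h\|_2,\eta\}$, with $\eta$ as in Lemma 3.4. Note that $\gamma\ge1/2$ and $1/p\le2\gamma$. By Lemma 3.4 and (T2), $h=Du+w$ with
$$\|u\|_p\le(K_1s)^\gamma M,\qquad\|w\|_2\le(K_1s\beta)^\gamma M .$$

Let $t=\lceil400K_1s\rceil$. For $C_K$ large, (12) lets us apply Lemma 2.2(a) with this $t$, and also gives $m\ge d(784K_1s\beta)^{2\gamma}$. With the blocks of Lemma 2.2(e),
$$Q:=\sum_{l\ge1}\|u_l\|_2\le\frac M{20},\qquad\sqrt{d/m}\,\|w\|_2\le\frac M{28}.$$

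Both $x$ and $\hat x$ are feasible, so $\|Ah\|_2\le2\sigma$. Thus
$$\|Du_0\|_2\le2\|ADu_0\|_2\le2\big(2\sigma+2Q+3\sqrt{d/m}\,\|w\|_2\big).$$
It follows that
$$\|h\|_2\le4\sigma+5Q+7\sqrt{d/m}\,\|w\|_2\le4\sigma+\tfrac12M .$$
Hence $\|h\|_2\le\max\{8\sigma,\eta\}$. ∎

**Theorem 3.9.** The following bounds hold for all $0<p\le1$ and $1\le s\le d$.

(i) Let $D$ be a random dictionary of excess $1\le k\le d$. With probability at least $1-1/N$, simultaneously for all $p$ and $s$,
$$\max\Big\{s,\ \Phi_p\Big(\frac{c\,sk}{NL\log N}\Big)\Big\}\le m_p(D,s)\le Cs\log N+\Phi_p\Big(\frac{C\,sk\log N}N\Big).$$
The upper bound also holds for every dictionary of excess $k$ whose atoms have equal norms.

(ii) For the spike–Walsh dictionary,
$$\max\Big\{s,\ \Phi_p\Big(\frac{c\,s}{L\sqrt d}\Big)\Big\}\le m_p(D,s)\le Cs\log d+\Phi_p\Big(\frac{Cs}{\sqrt d}\Big).$$

Whenever an upper bound is less than $d$, it is achieved by a tight frame with at most $CN^6/p$ rows, together with the estimate (13).

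*Proof.* The lower bounds follow from Theorem 3.7. In (i) we use Lemma 2.2(b). In (ii) we have $q(D)\ge2\sqrt d$, because
$$\|\omega\|_2^2\le\|\omega\|_1\|\omega\|_\infty\le\frac{\|\omega\|_1\|H\omega\|_1}{\sqrt d}\le\frac{\|D^T\omega\|_1^2}{2\sqrt d}.$$

An upper bound that is at least $d$ is trivial. For large $C$, this covers the cases excluded in Lemmas 3.5 and 3.6. In the remaining cases we apply Theorem 3.8, since (13) with $\sigma=0$ gives exact recovery of $\Sigma_s$.

In (i), Lemma 3.5 applies with $\mu=C(k+\log N)/N$, or with $\mu=k/N$ for equal norms. In either case $\beta\le Ck\log N/N$. In (ii) we use Lemma 3.6. ∎

**Corollary 3.10.** Fix $0<p<1$ and $s\ge1$, and write $\theta_p=p/(2-p)$. For every large $d$ there is a dictionary $D$ with at most $2d$ atoms such that
$$m_p(D,s)=O(\log d),$$
while for each fixed $p'\in(p,1]$,
$$m_{p'}(D,s)\ge d^{\,1-\theta_p/\theta_{p'}-o(1)} .$$

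*Proof.* Apply Theorem 3.9(i) with $k=\lfloor d^{1-\theta_p}/\log d\rfloor$. The upper bound for $p$ is at most $Cs\log d+(Cs)^{1/\theta_p}$. The lower bound for $p'$ is $d\,(d^{-\theta_p-o(1)})^{1/\theta_{p'}}$. ∎

**Remark 1.** The proof of Theorem 3.7 uses the distribution of $A$ only through (4). The same lower bound, capped at $d/4$, therefore holds for every random matrix with $\mathbb EP\preceq(m/d)I$. Randomly selected rows of an orthogonal matrix are an example.

## 4. Numerical illustration

For the spike–Walsh dictionary with $s=\lceil d^{\,b}\rceil$ and $0\le b\le1/2$, Theorem 3.9(ii) gives
$$\lim_{d\to\infty}\frac{\log m_p(D,s)}{\log d}=\max\Big\{b,\ 1-\Big(\frac12-b\Big)\frac{2-p}p\Big\}.$$
Table 1 evaluates this formula. No simulation is involved.

**Table 1.** Exponent of $d$ in the optimal number of measurements.

| $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|---|---|
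| $b=0$ | 0 | 0 | 0 | 0.071 | 0.389 | 0.5 |
| $b=0.25$ | 0.25 | 0.25 | 0.25 | 0.536 | 0.694 | 0.75 |
| $b=0.4$ | 0.4 | 0.433 | 0.7 | 0.814 | 0.878 | 0.9 |
| $b=0.5$ | 1 | 1 | 1 | 1 | 1 | 1 |

For fixed $s$, the critical exponent is $p=2/3$. If $p\le2/3$, then $O(\log d)$ measurements suffice. If $p>2/3$, the optimal number has order exactly $d^{3/2-1/p}$, which is $\sqrt d$ in the convex case.

Non-convexity also has a limit. Take a random dictionary with $N=2d$, and fix $p$. With high probability, Theorem 3.9(i) gives $m_p(D,s)=d$ as soon as $s\ge C\log N\log(N/p)$. At that sparsity, $\ell_1$ synthesis needs only a polylogarithmic number of measurements.

## 5. Conclusion

For random dictionaries of redundancy at most two and for the spike–Walsh dictionary, we have determined the number of measurements needed by $\ell_p$ cosparse optimization with the best operator, up to logarithmic factors for each fixed $p$. Apart from the term $s$, passing from $\ell_1$ to $\ell_p$ raises the undersampling ratio $m/d$ to the power $(2-p)/p$. The advantage of non-convexity is therefore intrinsic, and it can be exponential.

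These results concern uniform exact recovery, with the operator fixed before the measurements are drawn. They do not provide an efficient algorithm for (1). We have not determined the exact logarithmic factors, or the optimal rate for a single typical signal.
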